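# Learning from Incomplete and Inaccurate Supervision: Excess Risk Bounds in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Zhao, Jiang and Zhou showed how importance weighting can combine noisy labels with unlabeled data. Their main guarantee bounds the excess risk by Rademacher complexities. Such bounds are normally assembled from McDiarmid's inequality, symmetrization and the contraction lemma. We give a complete proof that invokes none of these results. It consists of one elementary inequality about two instances and two decision functions, followed by one pass through the sample. The argument covers one-sided noise, two-sided noise and both semi-supervised objectives. The published bounds need a correction: the one-sided bound omits a noise factor from its confidence term, and the two-sided bound uses the wrong class-priors. We give counterexamples, and prove the corrected bounds with coefficients that cannot be lowered in general.

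**Index Terms**—weakly supervised learning, noisy label learning, excess risk, Rademacher complexity.

## 1 Introduction

Labels are often both scarce and unreliable. In bug detection, for instance, a reported defect can be trusted, a file marked clean may still be faulty, and most files carry no mark at all. Zhang, Zhao, Jiang and Zhou [1] treat this situation by reweighting the noisy examples so that their expected loss is the true risk. They then mix this estimator with one built from unlabeled data.

This paper concerns their main guarantee, the excess risk bound [1, Theorem 2]. We also cover its two-sided version [1, Theorem 5], the underlying identities [1, Theorems 1 and 4], and the semi-supervised consequences [1, Corollaries 1 and 2]. Suppose that only positive labels are flipped, each with probability at most $h$. In the notation introduced below, the published bound says that with probability at least $1-\delta$,

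$$
R(\widehat g)-R(g^*)\le \frac{4L\widetilde\pi_+}{1-h}\mathfrak R_+ +4L\widetilde\pi_-\mathfrak R_-
+\widetilde\pi_+\sqrt{\frac{2\ln(4/\delta)}{n_+}}+\widetilde\pi_-\sqrt{\frac{2\ln(4/\delta)}{n_-}}. \tag{1}
$$

As printed, (1) is false for every $h\in(0,1)$. Its third term must be multiplied by $1/(1-h)$, and no smaller factor works. We prove the bound with this necessary correction, under the assumptions of [1]. In our version the first two terms are halved and $\ln(4/\delta)$ becomes $\ln(1/\delta)$.

The simplest earlier argument known to us has three stages. A martingale pass through the sample shows that the uniform deviation is close to its mean. A ghost sample bounds that mean by the Rademacher complexity of the losses. A second pass through the sample removes the loss function. Our observation is that a centered loss can be replaced *directly* by a randomly signed prediction, and that these replacements already form the supermartingale needed for concentration. The symmetrization stage and the second pass disappear.

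The paper makes three contributions.

1. It gives a self-contained proof of the excess risk bound with a single induction.
2. It derives all four excess risk guarantees of [1], in corrected form, from that proof.
3. It shows that the corrections cannot be avoided.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the proof, and Section 5 adds unlabeled data. Section 6 gives the counterexamples, and Section 7 concludes.

## 2 Related Work

Importance weighting for noisy labels was developed by Liu and Tao [2]. The posterior ratio used below is theirs, and [1] applies it to instance-dependent noise. The unbiased risks for positive-unlabeled (PU) and unlabeled-unlabeled (UU) data come from du Plessis et al. [3] and Lu et al. [4]. For $h=0$, inequality (1) is the supervised bound of Niu et al. [5].

Rademacher bounds in learning theory [6] rest on McDiarmid's inequality [7], symmetrization and contraction [8]. Recent expositions keep these stages separate [9], [10]. The shortest proof of contraction that we know is due to Meir and Zhang [11]; see also Maurer [12]. We borrow their device of treating one coordinate with an arbitrary offset and testing the two signs on two different functions. The excess risk proofs of [1] are in a supplement that we have not seen, so we compare with this classical route in its most economical form.

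Potentials that combine an observed past with a randomly signed future come from online learning. Examples are the random playout of Cesa-Bianchi and Shamir [13] and the conditional Rademacher relaxation of Rakhlin, Shamir and Sridharan [14], which is the closest precedent for our potential. Tail bounds and generalization bounds have also been derived from regret bounds [15], [16]. Our addition is the direct proof of Lemma 2, which lets a single potential run from the weighted losses to the predictions. It needs no convexity, prediction strategy or minimax theorem.

## 3 Preliminary

This section records the setting of [1] and one classical inequality.

### 3.1 Learning from Complete and Accurate Supervision

Let $(x,y)$ be a random example with $y\in\{-1,+1\}$. Write $\mu$ for the law of $x$, $\pi_y>0$ for the class-priors and $P_y$ for the class-conditional laws. The loss $\ell(t,y)$ is non-negative and $L$-Lipschitz in $t$. The standing assumption of [1, Section 3.2] is

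$$\ell(t,+1)+\ell(t,-1)=1. \tag{2}$$

Section 4 uses only its consequence $0\le\ell\le1$. The risk of a decision function $g$ is

$$R(g)=\sum_{y}\pi_y\,\mathbb E_{P_y}[\ell(g(x),y)],$$

and $g^*$ minimizes it over a family $\mathcal G$. For independent $X_i\sim Q$ and independent uniform signs $\varepsilon_i$, the Rademacher complexity is

$$\mathfrak R_{n,Q}=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_i g(X_i). \tag{3}$$

We adopt the usual conventions that minimizers exist, suprema are measurable, different samples are independent, and $0<\delta<1$. We also take $\sup_g|g|$ to be integrable under each sampling law, since otherwise the supremum in (3) is not integrable.

**Lemma 1** (Hoeffding [17])**.** *If $Z$ takes values in an interval of length $2b$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2b^2/2}$ for all real $\lambda$.*

*Proof.* The function $\varphi(\lambda)=\ln\mathbb Ee^{\lambda Z}$ has $\varphi(0)=0$ and $\varphi'(0)=\mathbb EZ$. Its second derivative is the variance of $Z$ under the law tilted by $e^{\lambda Z}$. This is at most $b^2$, because $Z$ is within $b$ of the midpoint of the interval. Integrate twice. □

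### 3.2 Learning from Incomplete Supervision

Put $u=\mathbb E_{P_+}[\ell(g(x),+1)]$ and $v=\mathbb E_{P_-}[\ell(g(x),-1)]$, so that $R(g)=\pi_+u+\pi_-v$.

**Positive-Unlabeled Data** [3]. By (2), $\mathbb E_\mu[\ell(g(x),-1)]=\pi_+(1-u)+\pi_-v$. Hence

$$2\pi_+\mathbb E_{P_+}[\ell(g(x),+1)]+\mathbb E_\mu[\ell(g(x),-1)]=R(g)+\pi_+. \tag{4}$$

**Unlabeled-Unlabeled Data** [4]. Let $U_1=\theta P_++(1-\theta)P_-$ and $U_2=\theta'P_++(1-\theta')P_-$ with $\theta\ne\theta'$. Set

$$\alpha=\frac{\theta'+\pi_+-2\theta'\pi_+}{\theta-\theta'},\qquad \alpha'=\frac{\theta+\pi_+-2\theta\pi_+}{\theta-\theta'}.$$

Then

$$\alpha\,\mathbb E_{U_1}[\ell(g(x),+1)]+\alpha'\,\mathbb E_{U_2}[\ell(g(x),-1)]=R(g)+\text{constant}. \tag{5}$$

Indeed, by (2) the left side is affine in $(u,v)$, with coefficients $\alpha\theta-\alpha'\theta'=\pi_+$ and $\alpha'(1-\theta')-\alpha(1-\theta)=\pi_-$.

## 4 Learning from Inaccurate Supervision

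We first rewrite the risk and state the main theorem. We then prove it by replacing the training instances one at a time.

### 4.1 Learning from One-sided and Two-sided Noise

**Notations and Settings.** The observed label $\widehat y$ has class-priors $\widetilde\pi_y>0$ and class-conditional laws $\widetilde P_y$. An instance $x$ of true class $y$ is mislabeled with a probability that may depend on $x$, called its *hardness*. This probability is at most $h_y<1$. One-sided noise is the case $h_+=h$, $h_-=0$.

We observe $n_y$ independent instances from $\widetilde P_y$, and write $\widehat{\mathbb E}_y$ for the average over them. Put

$$\mathfrak R_y=\mathfrak R_{n_y,\widetilde P_y},\qquad a_y=\frac{\widetilde\pi_y}{1-h_y}.$$

**Rewriting the Risk.** Let $\eta_y(x)$ and $\widetilde\eta_y(x)$ be the probabilities, given $x$, that the true label and the observed label respectively equal $y$.

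**Definition 1** (Weighted empirical risk)**.** Let $\sigma_y=\eta_y/\widetilde\eta_y$, with $0/0=0$, and define

$$\widehat R^{IA}(g)=\sum_y\widetilde\pi_y\,\widehat{\mathbb E}_y[\sigma_y(x)\,\ell(g(x),y)].$$

This one formula gives both empirical risks of [1]. Under one-sided noise, $\sigma_+=1/\Pr[\widehat y=+1\mid x,y=+1]$ and $\sigma_-=\Pr[y=-1\mid x,\widehat y=-1]$ on the respective samples, as in [1, Definition 2]. In general, Bayes' rule gives $\widetilde\pi_y\sigma_y=\pi_y\,dP_y/d\widetilde P_y$, as in [1, Definition 5].

**Theorem 1.** *We have $0\le\widetilde\pi_y\sigma_y\le a_y$, and $\mathbb E\widehat R^{IA}(g)=R(g)$ for every $g$.*

*Proof.* A label survives with probability at least $1-h_y$, so $\widetilde\eta_y\ge(1-h_y)\eta_y$. This bounds the weights and shows that $\eta_y$ vanishes wherever $\widetilde\eta_y$ does. Therefore

$$\widetilde\pi_y\sigma_y\,d\widetilde P_y=\sigma_y\widetilde\eta_y\,d\mu=\eta_y\,d\mu=\pi_y\,dP_y.$$

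Integrate $\ell(g(x),y)$ and sum over $y$. □

**Theorem 2** (Excess risk under inaccurate supervision)**.** *Let $\widehat g$ minimize $\widehat R^{IA}$ over $\mathcal G$. With probability at least $1-\delta$,*

$$R(\widehat g)-R(g^*)\le 2La_+\mathfrak R_++2La_-\mathfrak R_-+\sqrt{2\Big(\frac{a_+^2}{n_+}+\frac{a_-^2}{n_-}\Big)\ln\frac1\delta}.$$

**Remark 1.** Taking $h_-=0$ and using $\sqrt{s+t}\le\sqrt s+\sqrt t$ gives (1) with its third term divided by $1-h$. For two-sided noise, [1, Theorem 5] has complexity coefficients $4L\pi_y/(1-h_y)$ and confidence coefficients $\pi_y$. Ours are $2La_y$ and $a_y$. Section 6.1 shows that neither published statement can be kept as printed.

### 4.2 Bounding the Excess Risk via Direct Replacement

The next lemma replaces one centered loss by one signed prediction.

**Lemma 2** (Replacement)**.** *Let $A:\mathcal G\to\mathbb R$ and $f(g,x)$ be bounded, and suppose that $|f(g,x)-f(g',x)|\le K|g(x)-g'(x)|$ for all $g,g',x$. For a random instance $X$ and an independent uniform sign $\varepsilon$,*

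$$\mathbb E\sup_g\big\{A(g)+\mathbb Ef(g,X)-f(g,X)\big\}\le\mathbb E\sup_g\big\{A(g)+2K\varepsilon g(X)\big\}.$$

*Proof.* Let $W(x)=\mathbb E_\varepsilon\sup_g\{A(g)+2K\varepsilon g(x)\}$. Given $g$ and $g'$, use the one that is larger at $x$ when $\varepsilon=+1$, and the other when $\varepsilon=-1$. This gives

$$W(x)\ge\tfrac12\big(A(g)+A(g')\big)+K|g(x)-g'(x)|.$$

Add this inequality at two points $x,x'$ and apply the Lipschitz condition at each:

$$W(x)+W(x')\ge\big[A(g)+f(g,x')-f(g,x)\big]+\big[A(g')+f(g',x)-f(g',x')\big].$$

Maximize the two brackets separately, and take $x,x'$ to be independent copies $X,X'$. The two suprema have the same law, so

$$\mathbb EW(X)\ge\mathbb E\sup_g\{A(g)+f(g,X')-f(g,X)\}.$$

Moving the average over $X'$ inside the supremum can only decrease the right side. □

We apply the lemma to any finite number of samples, since this costs nothing and will cover unlabeled data. Sample $s$ consists of $n_s$ independent instances from a law $Q_s$. It carries a label $y_s$ and a fixed weight function $w_s$ with $|w_s|\le c_s$. Put

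$$\widehat R(g)=\sum_s\widehat{\mathbb E}_s[w_s(x)\ell(g(x),y_s)],\qquad \overline R(g)=\mathbb E\widehat R(g),\qquad V=\sum_s\frac{c_s^2}{n_s}.$$

**Theorem 3.** *With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$\overline R(g)-\overline R(g^*)\le\widehat R(g)-\widehat R(g^*)+2L\sum_sc_s\mathfrak R_{n_s,Q_s}+\sqrt{2V\ln(1/\delta)}.$$

*Proof.* We may assume $V>0$. List all the instances as $X_1,\dots,X_n$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. If $X_i$ belongs to sample $s$, set

$$b_i=\frac{c_s}{n_s},\qquad f_i(g,x)=\frac{w_s(x)}{n_s}\big[\ell(g(x),y_s)-\ell(g^*(x),y_s)\big].$$

Then $|f_i|\le b_i$ and $\sum_ib_i^2=V$, and $f_i$ satisfies the hypothesis of Lemma 2 with $K=Lb_i$. Write

$$d_i(g)=\mathbb Ef_i(g,X_i)-f_i(g,X_i),\qquad r_i(g)=2Lb_i\varepsilon_ig(X_i),$$

and define

$$M_k=\mathbb E\Big[\sup_g\Big\{\sum_{i\le k}d_i(g)+\sum_{i>k}r_i(g)\Big\}\ \Big|\ X_1,\dots,X_k\Big].$$

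The two ends of this sequence are

$$M_n=\sup_g\big\{\overline R(g)-\overline R(g^*)-\widehat R(g)+\widehat R(g^*)\big\},\qquad M_0\le2L\sum_sc_s\mathfrak R_{n_s,Q_s},$$

where the inequality follows by taking a separate supremum for each sample.

Fix $X_1,\dots,X_{k-1}$ and let $A=\sum_{i<k}d_i+\sum_{i>k}r_i$. This function is almost surely bounded and is independent of $(X_k,\varepsilon_k)$. Apply Lemma 2 for each value of $A$ and average. The result is that the conditional mean of $M_k$ is at most $M_{k-1}$.

Changing $X_k$ moves every $d_k(g)$ by at most $2b_k$, so it moves $M_k$ by at most $2b_k$. For $\lambda>0$, Lemma 1 therefore gives

$$\mathbb E\big[e^{\lambda M_k}\mid X_1,\dots,X_{k-1}\big]\le e^{\lambda M_{k-1}+\lambda^2b_k^2/2}.$$

Iterating, $\mathbb Ee^{\lambda(M_n-M_0)}\le e^{\lambda^2V/2}$. Markov's inequality with $\lambda=t/V$ yields $\Pr[M_n>M_0+t]\le e^{-t^2/(2V)}$. Take $t=\sqrt{2V\ln(1/\delta)}$. □

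*Proof of Theorem 2.* Apply Theorem 3 to the two labeled samples, with $w_y=\widetilde\pi_y\sigma_y$. By Theorem 1, we may take $c_y=a_y$, and $\overline R=R$. Finally, $\widehat R(\widehat g)\le\widehat R(g^*)$. □

**Remark 2.** The three classical theorems, applied after centering at $g^*$, also give these constants. The saving is in what must be proved. Lemma 2 is about as long as the one-coordinate step of the contraction lemma alone. The pass above is about as long as the proof of McDiarmid's inequality alone. Together they finish the argument, and the Rademacher complexity of the loss class never appears.

## 5 Learning from Incomplete and Inaccurate Supervision

Unlabeled data simply contribute further samples to Theorem 3. As in [1], fix $\gamma\in[0,1]$ and assume that $\mathfrak R_{n,Q}\le C_{\mathcal G}/\sqrt n$ for the samples involved. The last two terms in Theorem 3 then sum to at most

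$$\kappa\sum_s\frac{c_s}{\sqrt{n_s}},\qquad\text{where }\kappa=2LC_{\mathcal G}+\sqrt{2\ln(1/\delta)}.$$

### 5.1 Learning with One-sided Noise

Let $h_-=0$. In addition to the two labeled samples, take $n_U$ instances from $\mu$ and a second positive sample of size $m$ from a law $Q$. The objective [1, Eq. (6)] is

$$\widehat R_{os}(g)=\gamma\sum_yp_y\widehat{\mathbb E}_y[\sigma_y(x)\ell(g(x),y)]+(1-\gamma)\Big(2p\,\widehat{\mathbb E}_Q[\ell(g(x),+1)]+\widehat{\mathbb E}_\mu[\ell(g(x),-1)]\Big).$$

Here $p_y$ and $p$ estimate $\widetilde\pi_y$ and $\pi_+$, and may depend on the data. With $\|\cdot\|_1$ denoting the $L^1$ distance between laws, put

$$\Delta=\gamma\sum_y\frac{|p_y-\widetilde\pi_y|}{1-h_y}+2(1-\gamma)|p-\pi_+|,\qquad \Delta'=2(1-\gamma)\pi_+\|Q-P_+\|_1.$$

**Corollary 1.** *Let $\widehat g_{os}$ minimize $\widehat R_{os}$. With probability at least $1-\delta$,*

$$R(\widehat g_{os})-R(g^*)\le\kappa\Big[\gamma\sum_y\frac{a_y}{\sqrt{n_y}}+(1-\gamma)\Big(\frac{2\pi_+}{\sqrt m}+\frac1{\sqrt{n_U}}\Big)\Big]+\Delta+\Delta'.$$

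*Proof.* Let $\widehat R$ be the same objective with exact priors. Apply Theorem 3 with the weight bounds $\gamma a_+$, $\gamma a_-$, $2(1-\gamma)\pi_+$ and $1-\gamma$. We have $0\le\ell\le1$ and $0\le\sigma_y\ell\le1/(1-h_y)$, so the minimality of $\widehat g_{os}$ gives $\widehat R(\widehat g_{os})-\widehat R(g^*)\le\Delta$. By Theorem 1 and (4), every $g$ satisfies $R(g)-R(g^*)\le\overline R(g)-\overline R(g^*)+\Delta'$. □

**Remark 3.** The population objective of [1, Section 4.3] has exact priors and $Q=P_+$, so that $\Delta=\Delta'=0$. If each positive sample is a fixed fraction of the positive data, we obtain the rate of [1, Corollary 1]:

$$\mathcal O\big(1/\sqrt{n_++m}+1/\sqrt{n_-}+1/\sqrt{n_U}\big).$$

The empirical objective of [1], however, takes the second sample from $\widetilde P_+$. This law equals $P_+$ when the hardness is constant, but in general $\Delta'$ cannot be dropped (Section 6.2). To remove the bias, give that sample the weight $2\widetilde\pi_+\sigma_+(x)$ in place of $2p$. With exact priors, Theorem 1 and (4) then give $\overline R=R+\text{constant}$. Theorem 3 yields the bound of Corollary 1 with $2a_+$ in place of $2\pi_+$ and with no error terms.

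### 5.2 Learning with Class-Priors

Now allow two-sided noise, and take unlabeled samples of sizes $n_{U_1}$ and $n_{U_2}$ from $U_1$ and $U_2$. The objective of [1, Section 5.3] is

$$\widehat R_{cp}(g)=\gamma\widehat R^{IA}(g)+(1-\gamma)\Big(\alpha\,\widehat{\mathbb E}_{U_1}[\ell(g(x),+1)]+\alpha'\,\widehat{\mathbb E}_{U_2}[\ell(g(x),-1)]\Big).$$

**Corollary 2.** *Let $\widehat g_{cp}$ minimize $\widehat R_{cp}$. With probability at least $1-\delta$,*

$$R(\widehat g_{cp})-R(g^*)\le\kappa\Big[\gamma\sum_y\frac{a_y}{\sqrt{n_y}}+(1-\gamma)\Big(\frac{|\alpha|}{\sqrt{n_{U_1}}}+\frac{|\alpha'|}{\sqrt{n_{U_2}}}\Big)\Big].$$

*Proof.* By Theorem 1 and (5), $\mathbb E\widehat R_{cp}-R$ is constant. Apply Theorem 3. □

This is [1, Corollary 2], with $n_U=\min\{n_{U_1},n_{U_2}\}$.

## 6 Examples

This section shows that our departures from the published statements are necessary. It plays no part in the proofs above.

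All examples use the scaled ramp loss $\ell(t,y)=\min\{1,\max\{0,(1-yt)/2\}\}$, which satisfies (2) with $L=1/2$. The instance space and $\mathcal G$ are finite. All true negatives lie at the point $0$, and all true positives lie elsewhere. Every $g\in\mathcal G$ has $|g|\le1$ and $g(0)=-1$.

### 6.1 Sharpness of the Coefficients

Fix $\pi_+\in(0,1)$, and let the hardness be exactly $h_y$ throughout class $y$. In the observed positive sample, true positives have weight $a_+$ and the point $0$ has weight zero. An observed positive is truly positive with probability $\rho=\pi_+/a_+$.

The observed negative sample contributes nothing to $\widehat R^{IA}$, since each of its points has zero weight or zero loss. We may therefore let $n_-\to\infty$ first. This removes every term involving $n_-$ from the bounds under discussion.

**Proposition 1.** *Suppose that constants $C_1,C_2\ge0$ satisfy the following for all such examples and all $n_+$ and $\delta$: with probability at least $1-\delta$,*

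$$R(\widehat g)-R(g^*)\le C_1\mathfrak R_++C_2\sqrt{2\ln(4/\delta)/n_+}+o(1)\qquad(n_-\to\infty).$$

*Then $C_1\ge2La_+$. If $h_-=0$, then also $C_2\ge a_+$.*

*Proof.* Write $n=n_+$, and take $n$ large.

For the first claim, let $P_+$ be uniform on $\{1,\dots,n^2\}$. Let $\mathcal G$ contain the sign-valued functions that equal $+1$ on at most $n$ of these points. Add one function $g^*$ that equals $1-2/n$ on all of them. Then $R(g^*)=\pi_+/n$, while every other function has risk at least $\pi_+(1-1/n)$.

In (3), each true positive contributes at most $1/n$. The terms at $0$ do not depend on $g$ and have mean zero. Hence $\mathfrak R_+\le\rho$.

With probability $1-(1-\rho)^n$, the positive sample contains a true positive. In that case $\widehat R^{IA}(g^*)>0=\min_g\widehat R^{IA}(g)$, so the excess risk is at least $\pi_+(1-2/n)$. Taking $\delta=1/2$ and $n\to\infty$ gives $\pi_+\le C_1\rho$. Thus $C_1\ge a_+=2La_+$.

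For the second claim, $h_-=0$ gives $\widetilde P_+=P_+$ and $a_+=\pi_+$. Fix $z>0$. Let $P_+$ have mass $(1+z/\sqrt n)/2$ at the point $1$ and the remaining mass at $2$. Let $\mathcal G=\{g_1,g_2\}$, where $g_j$ equals $+1$ at $j$ and $-1$ elsewhere. Then

$$R(g_2)-R(g_1)=\frac{\pi_+z}{\sqrt n},\qquad \mathfrak R_+=\frac1n\,\mathbb E\Big|\sum_{i=1}^n\varepsilon_i\Big|\le\frac1{\sqrt n}.$$

The minimizer is $g_2$ whenever the point $2$ has a strict majority in the positive sample. By the central limit theorem, the probability of this event tends to $\Phi(-z)$, where $\Phi$ is the standard normal distribution function. With $\delta=\Phi(-z)/2$, the assumed bound forces

$$\pi_+z\le C_1+C_2\sqrt{2\ln\big(8/\Phi(-z)\big)}.$$

The square root is asymptotic to $z$ as $z\to\infty$. Hence $C_2\ge\pi_+=a_+$. □

**Remark 4.** Inequality (1) has $C_2=(1-h)a_+$, so it fails for every $h\in(0,1)$. The bound [1, Theorem 5] has $C_1=4L\pi_+/(1-h_+)$, so it fails in these examples whenever $\widetilde\pi_+>2\pi_+$. One instance is $\pi_+=0.1$ and $h_+=h_-=0.2$. Theorem 2 attains both lower bounds of Proposition 1. Defining (3) with an absolute value would add only $\mathcal O(1/\sqrt n)$ to our estimates of $\mathfrak R_+$, and would change none of these conclusions.

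### 6.2 Bias of the Unweighted Positive Sample

In Section 5.1, take exact priors and $Q=\widetilde P_+$. Let $P_+$ be uniform on $\{1,2\}$, with hardness $0$ at the point $1$ and $3/4$ at the point $2$. Then $Q(\{2\})=1/5$. Let $\mathcal G$ consist of the perfect sign-valued classifier $g^*$ and the sign-valued function $g$ that differs from it only at $2$.

As all sample sizes grow, the law of large numbers gives

$$\widehat R_{os}(g)-\widehat R_{os}(g^*)\longrightarrow\gamma\frac{\pi_+}2+(1-\gamma)\Big(\frac{2\pi_+}5-\frac{\pi_+}2\Big)=\frac{(6\gamma-1)\pi_+}{10}.$$

For $\gamma<1/6$, the learner therefore selects $g$ with probability tending to one, and its excess risk is $\pi_+/2$. So Corollary 1 needs a bias term unless the objective is modified, for example as in Remark 3.

## 7 Conclusion

The excess risk bounds for learning from incomplete and inaccurate supervision follow from one replacement inequality and one pass through the data. The proof treats both noise models and both semi-supervised objectives together, and it gives the sharp correction of the published one-sided bound. Like the excess risk statements of [1], ours use the true weights $\sigma_y$. We have not addressed the separate problem of estimating those weights, which is the subject of [1, Theorems 3 and 6].
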